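# A Superpolynomial Speedup from Tokenization for Transformers Trained by Small-Step SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on higher-order Markov data stall at the loss of a unigram model, and tokenization removes the stall. Rajaraman, Jiao and Ramchandran (2024) observed this and showed that unigram models over tokens can be nearly optimal, but they did not analyze training. We prove that tokenization can reduce training time from superpolynomial to polynomial.

We consider causal softmax transformers with context length $T$, constant depth, polynomial width, heads of dimension at least $\log^2T$, and an analytic activation such as GELU. The initialization is Gaussian with a small output layer. All weights are trained by $N$ steps of minibatch SGD with step size $T^{-C}N^{-1/2}$, for a large constant $C$, and predictions are scored after a prompt of $T$ characters.

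We exhibit binary Markov sources of order $\lfloor\log_2T\rfloor$ on which every such character-level model stays at the unigram loss for $T^{\Omega(\log T/\log\log T)}$ steps, with high probability. With standard byte-pair encoding learnt from data, the same architecture and optimizer come within any fixed $\varepsilon$ of the entropy rate in polynomial time, on every binary Markov source of that order. The lower bound is unconditional and uses neither injected gradient noise nor a statistical query model.

## 1 Introduction

Most language models operate on tokens, which are substrings chosen in advance by an algorithm such as byte-pair encoding (BPE) (Gage, 1994; Sennrich et al., 2016). Tokenization is lossless, so it adds no information to the data. Even so, models trained directly on bytes struggle to match the training efficiency of tokenized ones (Gigant et al., 2026).

Rajaraman et al. (2024) isolated this effect on Markov sources. In their experiments, character-level transformers remain for a long time at the loss of the best unigram model, and the delay grows with the order of the source. With BPE, the loss quickly approaches the entropy rate. Their theorems explain why a unigram model over tokens can be this good. They leave open whether character-level training must be slow, and whether tokenized training must be fast.

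In this paper we answer both questions for one architecture and one optimizer, specified in Section 2. Our main results are as follows.

1. **Without tokenization, SGD stalls.** For $C\log\log T\le k\le\log_2T$, there are binary order-$k$ sources on which a character-level transformer stays at the unigram loss for $T^{\Omega(k/\log\log T)}$ steps (Theorem 4.1). The entropy rate can be an arbitrarily small constant. The result assumes constant depth, polynomial width, heads of dimension at least $\log^2T$, an analytic activation, a small initial output layer, full context windows, and a step size of at most $T^{-C}N^{-1/2}$.
2. **With BPE, SGD succeeds.** On every binary order-$k$ source, for fixed $\varepsilon$ and $T\ge C_\varepsilon k$, standard BPE with $2^{O(k)}$ merges lets SGD reach excess loss $\varepsilon$ (Theorem 5.1). This takes $2^{O(k)}$ steps with a constant step size, and $2^{O(k)}\,\mathrm{poly}(T)$ steps with the step size $T^{-C}N^{-1/2}$.
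3. **The gap is superpolynomial.** At $k=\lfloor\log_2T\rfloor$, the two results separate polynomial from superpolynomial training time (Theorem 3.1).

The main difficulty is to control SGD for superpolynomially many steps. A small expected gradient at initialization is not enough, because sampling noise moves the weights and could carry them to a region where learning is easy. We rule this out by finding a measure that each SGD step preserves almost exactly.

### 1.1 Related Work

Makkuva et al. (2024) and Edelman et al. (2024) study the unigram plateau on Markov data. Fesharaki et al. (2026) show that tokenization changes the best loss attainable within a short window. In our setting the window is far longer than the memory of the source, and the obstacle is optimization alone.

For a sequential variant of BPE, Rajaraman et al. (2024) bound the unigram loss by roughly twice the entropy rate. For standard BPE, Navarro and Russo (2008) and Gańczorz (2018) prove entropy bounds on the training string. Our upper bound combines an argument like Gańczorz's with a union bound over merge lists and the regret bound for online gradient descent (Zinkevich, 2003). Applying that regret bound to the last layer of a network follows Daniely (2017). The new techniques are in the lower bound.

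The closest separation we know is that of Malach and Shalev-Shwartz (2021). They use functions of logarithmically many consecutive bits to separate convolutional from fully connected networks. Their lower bound concerns the initial gradient and relies on permutation symmetry, which a causal mask destroys. Parities are a standard hard case when gradients are only approximately known (Shalev-Shwartz et al., 2017; Kim and Suzuki, 2025). Such bounds do not transfer automatically to exact SGD, which can learn parities on specially built networks (Abbe and Sandon, 2020). Barzilai and Shamir (2026) prove lower bounds for exact SGD on multi-index models by tracking the alignment of a linear first layer.

Three further ideas inform our proof. A single symbol has little influence under diffuse attention (Hahn, 2020; see also Hahn and Rofin, 2024), and we extend this to interactions of growing order. Correlations in shift-register sequences are governed by sparse multiples of the feedback polynomial (Meier and Staffelbach, 1989). Finally, near a minimum SGD resembles an Ornstein–Uhlenbeck process (Mandt et al., 2017), with a slow drift on the time scale of the inverse squared step size (Blanc et al., 2020). Our version of this last picture holds in discrete time and needs no lower bound on any Hessian eigenvalue.

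**Notation.** Logarithms are natural unless a base is shown. We write $H_\infty$ for the entropy rate and $H_{\mathrm{Ber}}(\delta)$ for the binary entropy. The Euclidean or Frobenius norm is $|\cdot|$, and the length of a string $\mathbf t$ is $|\mathbf t|$. Constants $c,C>0$ may change from line to line. They depend only on the fixed quantities $\delta,L,A,\epsilon_0$ and the activation, introduced below. A quantity is *polynomial* if it is at most $T^C$ and *polylogarithmic* if it is at most $\log^CT$.

## 2 Formulation

**Tokenizer.** BPE is trained on $n$ independent source strings of length $T$. It starts from single characters. In each of $d$ rounds it selects a most frequent pair of adjacent tokens, with ties broken arbitrarily, and replaces the non-overlapping occurrences of that pair from left to right by their concatenation. It stops early if no pair remains. The encoder $\mathsf{enc}$ applies the learnt rules in order. Over an alphabet $\mathcal A$ with $|\mathcal A|\ge2$, the dictionary has size $V\le d+|\mathcal A|$. The character-level tokenizer is the case $d=0$.

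**Loss.** A model $Q_\theta$ predicts each token from the preceding $T$ tokens, or from all preceding tokens if there are fewer. For a fresh source string $X_{1:2T}$, the cross-entropy per character is

$$
\mathcal L(\theta)=-\frac1T\,\mathbb E\log Q_\theta\big(\mathsf{enc}(X_{T+1:2T})\mid\mathsf{enc}(X_{1:T})\big).
$$

The encodings of length-$T$ strings form a prefix-free set, so $\mathcal L\ge H_\infty$.

A training example consists of a fresh string and a uniform position in its second half. If a token starts there, the loss of the example is the log loss of that token. Otherwise it is zero. The expected loss of an example is $\mathcal L(\theta)$.

At the character level, an example is simply a window $X_{1:T}$ with label $X_{T+1}$. In that case $\mathcal L$ is the long-run loss of a sliding-window model, which is the normalized loss of Rajaraman et al. (2024).

### 2.1 Data generating process

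All sources are stationary. The upper bound holds for every order-$k$ Markov source. The lower bound uses the following family.

**Definition 2.1 (Parity source).** Let $\delta\in(0,1/2)$, and let $a(\zeta)=\sum_{i=0}^ka_i\zeta^i\in\mathbb F_2[\zeta]$ have $a_0=a_k=1$. The parity source of $a$ is the stationary binary process

$$
X_t=a_1X_{t-1}+\dots+a_kX_{t-k}+e_t\pmod 2,
$$

where $e_t\sim\mathrm{Ber}(\delta)$ is independent of the past.

The choice $a=1+\zeta^k$ gives the symmetric order-$k$ switching process of Rajaraman et al. Every transition of a parity source has probability at least $\delta$, as their theorems require. Blocks of $k$ characters are uniform. Hence the best character-level unigram model has loss $\log2$, while $H_\infty=H_{\mathrm{Ber}}(\delta)$.

### 2.2 Architecture and training

The model has width $D$, depth $L$, and $D/D_0$ heads of dimension $D_0$. For a constant $\epsilon_0>0$, let

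$$
\mathrm{norm}(h)=h\Big/\sqrt{\epsilon_0+D^{-1}\textstyle\sum_ih_i^2}.
$$

The state at position $s$ starts as $h_s=E_{\mathbf t_s}+p_s$, the sum of a token embedding and a position embedding. In each layer, with $g_s=\mathrm{norm}(h_s)$, every head computes

$$
\lambda_{ss'}=\frac{(W_Qg_s)^\top R_{s-s'}W_Kg_{s'}}{\sqrt{D_0}},\qquad
o_s=\frac{\sum_{s'\le s}e^{\lambda_{ss'}}W_Vg_{s'}}{\sum_{s'\le s}e^{\lambda_{ss'}}}.\tag{1}
$$

The $R_j$ are fixed orthogonal matrices, such as the identity or rotary position encodings. Writing $\bar o_s$ for the concatenated head outputs, the layer then performs

$$
h_s\leftarrow h_s+W_O\bar o_s,\qquad h_s\leftarrow h_s+W_2\,\mathrm{act}\big(W_1\mathrm{norm}(h_s)\big),
$$

with $W_1\in\mathbb R^{4D\times D}$. Different heads and layers have separate matrices.

Let $u$ collect these matrices and the embeddings. If $h$ is the final state of the last position, the feature vector is $\phi_u=(D^{-1/2}\mathrm{norm}(h),1)$, so $|\phi_u|^2\le2$. The prediction is $\mathrm{softmax}(U\phi_u)$, and $\theta=(U,u)$.

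All entries are initialized as independent centered Gaussians. The variance is $1$ for the embeddings, the reciprocal of the number of columns for the hidden matrices, and $\sigma^2$ for $U$. Each SGD step subtracts $\gamma$ times the exact gradient, with respect to all of $\theta$, of the average loss of $B$ fresh examples. The iterates are $\theta_0,\dots,\theta_N$.

**Assumption 2.2.** The depth $L$ is constant. For a constant $A$, we have $D,B\le T^A$. The head dimension satisfies $D_0\ge\log^2T$. The activation extends holomorphically to the strip $|\mathrm{Im}\,z|<1$, with bounded derivative there.

GELU, SiLU, softplus and tanh satisfy the last condition. ReLU does not.

## 3 The role of tokenization in training

We now state the main result.

**Theorem 3.1.** *Fix $\delta\in(0,1/2)$, $\varepsilon\in(0,1)$ and the constants of Section 2.2. There is a constant $C_0$ such that, for all large $T$, some parity source of order $\lfloor\log_2T\rfloor$ has the following property. Take any transformer and batch size satisfying Assumption 2.2, and run $N$ steps of SGD with*

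$$
\gamma=T^{-C_0}N^{-1/2},\qquad\sigma^2=\gamma/(2B).
$$

1. *Without tokenization, if $N\le T^{\log T/(200\log\log T)}$, then with probability at least $1-1/T$,*
$$\min_{t\le N}\mathcal L(\theta_t)\ge\log2-1/T.$$
2. *There are $d,n,N_0$, each polynomial in $T$ with degree depending on $\varepsilon$, for which the following holds. With probability at least $1-e^{-d}$, BPE with $d$ merges trained on $n$ strings gives, for every $N\ge N_0$,*
$$\frac1N\sum_{t<N}\mathbb E\,\mathcal L(\theta_t)\le H_{\mathrm{Ber}}(\delta)+\varepsilon.$$

**Interpretation.** The ratio of the two losses can be made as large as desired. The exponent $A$ is arbitrary, so the character-level model may have far more parameters than a tokenized model that succeeds. The scaling $\gamma\propto N^{-1/2}$ is the usual one in the theory of nonconvex SGD (Ghadimi and Lan, 2013). Under it, the total training time $\gamma N$ covered by the first part is itself superpolynomial.

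The next two sections treat the two parts in turn.

## 4 Transformers without tokenization

Put $N_\star=T^{k/(200\log\log T)}$.

**Theorem 4.1.** *Under Assumption 2.2 there is a constant $C_0$ such that the following holds for all large $T$ and all $C_0\log\log T\le k\le\log_2T$. Exclude a fraction at most $2^{1-k/2}$ of the irreducible polynomials of degree $k$, depending only on $k$ and $T$, and take the parity source of any remaining one. If*

$$
N\le N_\star,\qquad\gamma\le T^{-C_0}N^{-1/2},\qquad e^{-T}\le\sigma^2\le\gamma/(2B),
$$

*then with probability at least $1-1/T$, character-level SGD satisfies $\mathcal L(\theta_t)\ge\log2-1/T$ for all $t\le N$.*

The proof, in Appendix A, has three steps. Write $x=X_{1:T}$, $y=(-1)^{X_{T+1}}$ and $\psi_u=\phi_u/\sqrt2$. Let $w$ be the row of $U$ for the character $0$ minus the row for $1$, divided by $\sqrt2$. This is part of an orthogonal change of coordinates, and the sum of the two rows does not affect the loss. We may therefore take $\theta=(w,u)$, with $w_0\sim\mathcal N(0,\sigma^2I)$ and example loss

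$$
\log(2\cosh f)-yf,\qquad f=\langle w,\psi_u(x)\rangle,\qquad|\psi_u|\le1.\tag{2}
$$

In particular, $\mathcal L(\theta)\ge\log2-|w|$.

### 4.1 Hiding patterns in the source

Call the last $m$ positions of the window *recent* and the others *old*.

**Definition 4.2.** A binary source is $(r,m,\beta)$-*resilient* if, for every set $S$ of at most $r$ recent positions,

$$
\Big|\mathbb E\Big[y\prod_{s\in S}(-1)^{X_s}\;\Big|\;X_{1:T-m}\Big]\Big|\le\beta\quad\text{almost surely}.
$$

**Lemma 4.3.** *Suppose $r\ge1$, $k\le m\le T-k$ and $(m+1)^{r+1}\le2^{k/2}$. Then all but a $2^{1-k/2}$ fraction of the irreducible polynomials of degree $k$ give $(r,m,e^{-2\delta m/k})$-resilient parity sources.*

### 4.2 The signal near initialization

Let $\mathcal F$ consist of all products of at most three coordinates of $\psi_u$, together with all first and second partial derivatives in $u$ of single coordinates of $\psi_u$. Define

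$$
\mathrm{sig}(u)=\max_{F\in\mathcal F}\big|\mathbb E[yF(u;x)]\big|.
$$

**Theorem 4.4.** *Let $m=\lceil\log^4T\rceil$, and let the source be $(r,m,\beta)$-resilient. Under Assumption 2.2 there is a radius $\kappa=T^{-C}\le1/T$ such that, for large $T$, the following holds with probability at least $1-e^{-c\log^2T}$ over $u_0$. Every $u$ with $|u-u_0|\le\kappa$ satisfies $\|u\|_\infty\le2T$ and*

$$
\mathrm{sig}(u)\le T^C\Big(T^{-r/2}+(m+1)^r\beta+e^{-c\log^2T}\Big).
$$

**Key insight.** Multiply every unnormalized attention weight on a recent position by one complex variable $z$. A recent character reaches another position only through such a weight. The coefficient of $z^j$ in the output therefore has degree at most $j+1$ in the recent characters, at any depth. Recent positions receive very little attention at initialization, so the output stays bounded and holomorphic for $|z|\le\sqrt T$. Resilience controls the first $r$ coefficients, and Cauchy's estimate controls the rest.

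### 4.3 An almost invariant measure for SGD

It remains to keep $u$ inside this ball. Its gradient is proportional to $w$. Treating $w$ as a random walk only bounds $|w|$ by about $\gamma\sqrt N$, which is too weak over $N$ steps.

The true size of $w$ is about $\sqrt\gamma$, up to polynomial factors. When the labels look like fair coins, the covariance of the gradient in $w$ matches the Hessian in $w$. A direction with a weak restoring force thus receives equally weak noise. We show that the measure

$$
e^{-B|w|^2/\gamma}\,dw\,du
$$

grows by a factor of at most $1+T^C(\gamma^2+\mathrm{sig})$ in one step, in the relevant region, even though $u$ is moving too. The hidden weights then drift by only about $T^C\gamma^2$ per step. This is the origin of the condition on $\gamma\sqrt N$.

## 5 Transformers under tokenization

The upper bound needs no positivity of the transitions and no control of the hidden layers.

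**Theorem 5.1.** *Consider any stationary order-$k$ Markov source on $\mathcal A$, with $k\le T$. Let $1\le\ell\le T$ be an integer, and train BPE with*

$$
d\ge2\ell^2|\mathcal A|^{\ell+1},\qquad n\ge2\ell^2d\log(d+|\mathcal A|).
$$

*With probability at least $1-e^{-d}$ over the tokenizer's data, every transformer of Section 2.2 with a differentiable activation satisfies, for all $\gamma,\sigma,B,N$,*

$$
\frac1N\sum_{t<N}\mathbb E\,\mathcal L(\theta_t)\le H_\infty+\frac{5k\log|\mathcal A|+10\log(1+\ell)+6}{\ell}+\frac{V\log^2(2V)+\sigma^2V(D+1)}{2\gamma N}+2\gamma.
$$

The proof is in Appendix B. For a fixed alphabet and fixed $\varepsilon$, we can take $\ell=O(k)$ and $d=2^{O(k)}$. With $\gamma=\varepsilon/8$ and $\sigma^2\le1/(D+1)$, the excess loss is at most $\varepsilon$ after $2^{O(k)}$ steps, however large $T$ is.

*Proof of Theorem 3.1.* Take $k=\lfloor\log_2T\rfloor$, which is at least $\log T$ for large $T$. The first part is Theorem 4.1. For the second, choose $\ell=O(k/\varepsilon)$ so that the first error term in Theorem 5.1 is at most $\varepsilon/2$, and choose the smallest admissible $d$ and $n$. Both are $T^{O(1/\varepsilon)}$. The remaining error terms sum to at most

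$$
\frac{T^{C_0}V\log^2(2V)}{2\sqrt N}+\frac{V(D+1)}{4N}+\frac2{\sqrt N}.
$$

This is below $\varepsilon/2$ once $N$ exceeds a polynomial in $T$. ∎

## 6 Additional theoretical results

The following three results are proved in Appendix C.

### 6.1 Exact gradients

The plateau persists without sampling noise. In that case neither the step size nor the output initialization has to shrink with $N$.

**Proposition 6.1.** *Take the sources and transformers of Theorem 4.1, with $C_0$ large enough. Run gradient descent on the character-level loss $\mathcal L$ with any $\gamma\le T^{-C_0}$, from the Gaussian $u_0$ and any $|w_0|\le T^{-C_0}$. With probability at least $1-1/T$, we have $\mathcal L(\theta_t)\ge\log2-1/T$ for all $t\le N_\star$.*

### 6.2 The optimal predictor is representable

The character-level model does not lack capacity.

**Proposition 6.2.** *Suppose Assumption 2.2 holds, $R_j=I$, the activation is not a polynomial, and $T$ is large. On every parity source of order $k\le\log_2T$, the character-level model has $\inf_\theta\mathcal L(\theta)=H_{\mathrm{Ber}}(\delta)$.*

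### 6.3 The limits of resilience

The next statement adapts the short-memory principle of Sharan et al. (2018).

**Proposition 6.3.** *Suppose a unigram model over $V$ tokens has loss at most $\log2-\varepsilon$ on a stationary binary source. Let $\ell=\lceil4\log(VT)/\varepsilon\rceil$, and assume $\ell\le\varepsilon T/4$. Then $|\mathbb E\prod_{s\in S}(-1)^{X_s}|\ge2^{-\ell/2}$ for some nonempty $S\subseteq\{1,\dots,\ell\}$.*

Thus, if a polynomial dictionary gives a unigram model a constant advantage, resilience with superpolynomially small $\beta$ is possible only for $r=O(\log T)$. Our sources reach this order up to a factor of $\log\log T$.

## 7 Open Questions

Our lower bound does not cover the training recipe in the experiments of Rajaraman et al. (2024), which uses AdamW. The invariant measure is specific to SGD, and with larger steps the noise alone may move the hidden weights out of the ball of Theorem 4.4. Does a superpolynomial gap persist for adaptive optimizers, for constant step sizes, or for ReLU?

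We also score only predictions made after a long prompt. Near the start of a document, attention cannot be spread over many positions, so short contexts may act as a curriculum. Convolutions and attention biases toward nearby positions lie outside our analysis for a similar reason. It would be useful to know which of these can replace a tokenizer on all Markov sources.

# Appendix

## A Analysis of character-level training: Proof of Theorem 4.1

Throughout, $T$ is large. We use one elementary fact repeatedly. On the set $\|u\|_\infty\le2T$, all derivatives of $\psi_u(x)$ in $u$ of order at most three are polynomial, uniformly in $x$. Indeed, the network composes $O(L)$ stages of polynomial dimension. Each stage consists of sums, products, $\mathrm{norm}$, softmax or $\mathrm{act}$. On polynomially bounded real inputs, each has polynomially bounded values and derivatives up to order three.

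### A.1 Proof of Lemma 4.3

Call a polynomial in $\mathbb F_2[\zeta]$ *sparse* if it has constant term $1$, degree at most $m$, and at most $r+1$ nonzero coefficients. There are at most $(m+1)^r$ sparse polynomials, each with at most $m/k$ irreducible factors of degree $k$. By Gauss's formula there are at least $2^k/(2k)$ irreducible polynomials of degree $k$. The fraction of these that divide some sparse polynomial is therefore at most $2(m+1)^{r+1}2^{-k}\le2^{1-k/2}$. Let $a$ divide none.

Shift time so that the label is $X_0$ and the recent characters are $X_{-1},\dots,X_{-m}$. Given $S\subseteq\{1,\dots,m\}$ with $|S|\le r$, put $b(\zeta)=1+\sum_{i\in S}\zeta^i$. Let $q$ be the polynomial of degree at most $m$ with $qa\equiv b\pmod{\zeta^{m+1}}$. Since $e_{-j}=\sum_ia_iX_{-j-i}$,

$$
\sum_{j=0}^mq_je_{-j}=X_0+\sum_{i\in S}X_{-i}+(\text{a sum of old characters})\pmod2.
$$

The noise variables on the left are independent of the old characters. The conditional expectation in Definition 4.2 therefore has absolute value $(1-2\delta)^{\mathrm{wt}(q)}$, where $\mathrm{wt}$ counts nonzero coefficients.

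Suppose $q_{j+1}=\dots=q_{j+k}=0$ for some $j\ge0$ with $j+k\le m$. Let $q'=\sum_{i\le j}q_i\zeta^i$. Then $q'a$ has degree at most $j+k$ and agrees with $b$ modulo $\zeta^{j+k+1}$. So $q'a$ is a truncation of $b$, and hence a sparse multiple of $a$. This is a contradiction.

Since $q_0=1$, it follows that $\mathrm{wt}(q)\ge1+\lfloor m/k\rfloor\ge m/k$. Hence $(1-2\delta)^{\mathrm{wt}(q)}\le e^{-2\delta m/k}$. ∎

### A.2 Proof of Theorem 4.4

Fix the old characters. In both sums of (1), in every head and layer, multiply each term with $s'$ recent by $z\in\mathbb C$. Every quantity in the network becomes a function of $z$ that is holomorphic near $0$. The original network corresponds to $z=1$. By causality, the states at old positions depend on neither $z$ nor the recent characters.

**Lemma A.1.** *For every real $u$ and every $F\in\mathcal F$, the coefficient $F_j$ of $z^j$ is a sum of functions that each depend on at most $j+1$ recent characters.*

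*Proof.* For a recent position $s$, call a power series *anchored at $s$* if its $j$-th coefficient is a sum of functions that each depend only on $x_s$ and at most $j$ other recent characters. Sums and products preserve this property. So does composition with a function holomorphic at the constant term, because that term depends only on $x_s$.

We claim that $h_s$ is always anchored at $s$. This holds for the embeddings, and it is preserved by every operation within a position. In (1), the terms with $s'$ old are anchored at $s$. For $s'$ recent, the $j$-th coefficients of $e^{\lambda_{ss'}}$ and $e^{\lambda_{ss'}}W_Vg_{s'}$ are sums of functions of $x_s$, $x_{s'}$ and at most $j$ further recent characters. After multiplication by $z$, these series are anchored at $s$. The denominator is positive at $z=0$, so $o_s$ is anchored at $s$. This proves the claim.

Consequently, products of coordinates of $\psi_u$ are anchored at $T$. For every $u$, their $j$-th coefficients lie in the same finite-dimensional space of functions of the recent characters. Their derivatives in $u$ lie in that space too. ∎

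**Lemma A.2.** *There is $\kappa=T^{-C}$ such that, for each fixed choice of old characters, the following holds with probability at least $1-e^{-c\log^2T}$ over $u_0$. For all recent characters, all $|u-u_0|\le\kappa$ and all $F\in\mathcal F$, the function $F$ is holomorphic and polynomially bounded on $|z|\le\sqrt T$.*

*Proof.* We first treat $u=u_0$. Put $p=2m$.

*Step 1: Gaussian estimates.* Let $W$ be a hidden matrix and $v$ a fixed complex vector. Each coordinate of $Wv$ has $L^p$ norm at most $C\sqrt p\,\|v\|_\infty$. Since $W$ has at most $e^p$ rows,

$$
\big\|\,\|Wv\|_\infty\big\|_{L^p}\le C\sqrt p\,\|v\|_\infty.\tag{3}
$$

Write $\Lambda(v,v')=D_0^{-1/2}(W_Qv)^\top R_jW_Kv'$. For real $v,v'$, this has the law of $(|v||v'|/D)\,Y$, where $Y=D_0^{-1/2}\sum_{i\le D_0}\xi_i\xi_i'$ and the $\xi_i,\xi_i'$ are independent standard Gaussians. For $t^2\le D_0/2$,

$$
\mathbb Ee^{tY}=(1-t^2/D_0)^{-D_0/2}\le e^{t^2}.
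$$

Taking $t=\pm1/2$ and separating real and imaginary parts gives, for complex $v,v'$,

$$
\|\Lambda(v,v')\|_{L^p}\le Cp\,\|v\|_\infty\|v'\|_\infty.\tag{4}
$$

Taking $t=\pm(\log T)/20$ gives $\Pr(|Y|>(\log T)/10)\le2e^{-\log^2T/400}$.

At $z=0$ the vectors $g_s$ are real, satisfy $|g_s|^2\le D$, and are independent of the $W_Q,W_K$ of their layer. Moreover, $\lambda_{ss'}(0)$ depends on the recent characters only through $x_s$ and $x_{s'}$. A union bound over polynomially many events shows that, with probability at least $1-e^{-c\log^2T}$,

$$
|\lambda_{ss'}(0)|\le(\log T)/10\tag{5}
$$

for all layers, heads, positions and recent characters.

*Step 2: propagation through the network.* Now fix the recent characters too. Call a vector-valued function $G$ *tame on radius $\rho$* if it is holomorphic on $|z|\le\rho$, the vector $G(0)$ is real, and

$$
\|G(0)\|_\infty\le\mathrm{polylog},\qquad\sup_{|z|\le\rho}\|G(z)-G(0)\|_\infty\le T^{-1/5}\,\mathrm{polylog}.
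$$

The polylogarithmic factors may grow at each of the $O(L)$ stages. Each embedding is constant in $z$, and is tame on radius $T^{3/5}$ except with probability $e^{-p}$. We check that every operation preserves tameness on radii $\rho\le T^{3/5}$.

- *Sums, activation and normalization.* Sums are immediate. The argument of $\mathrm{act}$ has imaginary part $o(1)$, and $\mathrm{act}$ has bounded derivative there. The quantity under the square root in $\mathrm{norm}$ is at least $\epsilon_0$ at $z=0$ and varies by at most $T^{-1/5}\mathrm{polylog}$.

- *Matrices.* Each matrix $W$ is independent of its input $G(z)=\sum_jG_jz^j$. Condition on a tame input. Cauchy's estimate gives $\|G_j\|_\infty\rho^j\le T^{-1/5}\mathrm{polylog}$ for $j\ge1$. Also,
$$\sup_{|z|\le\rho/2}\|WG(z)-WG(0)\|_\infty\le\sum_{j\ge1}\|WG_j\|_\infty(\rho/2)^j.$$
By (3) and Minkowski's inequality, the right side has $L^p$ norm at most $T^{-1/5}\mathrm{polylog}$. The bound (3) also applies to $WG_0$. By Markov's inequality, $WG$ is tame on radius $\rho/2$ except with probability $2e^{-p}$.

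- *Scores.* Expand $\Lambda(G(z),G'(z))=\sum_{i,j}\Lambda(G_i,G_j')z^{i+j}$ and argue in the same way, using (4).

- *Attention.* Only recent $s$ need checking, since otherwise $o_s$ is a constant convex combination of values. Let $Z=\sum_{s'\text{ old}}e^{\lambda_{ss'}(0)}$. By (5), $Z\ge(T-m)T^{-1/10}$. Each old weight differs from its value at $0$ by a relative error of at most $T^{-1/5}\mathrm{polylog}$. The recent weights have total modulus at most
$$2|z|mT^{1/10}\le4mT^{-1/5}Z.$$
So the denominator is within $ZT^{-1/5}\mathrm{polylog}$ of $Z$, and each coordinate of the numerator is within the same distance of its value at $0$. Since $o_s(0)$ is a convex combination of values, $o_s$ is tame.

The radius is halved $O(L)$ times, so it stays above $\sqrt T$. A union bound over all operations and all $2^m$ choices of recent characters adds a failure probability of at most $T^C2^me^{-2m}\le e^{-m}$.

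*Step 3: perturbing the weights.* We may also assume $\|u_0\|_\infty\le T$. Regard the network as $O(L)$ stages built from sums, products, $\exp$, reciprocals, inverse square roots and $\mathrm{act}$. At $u_0$ and $|z|\le\sqrt T$, Step 2 shows that:

- all arguments are polynomially bounded;
- the arguments of $\exp$ have modulus at most $\log T$;
- the softmax denominators have modulus at least $T^{-1/10}/2$;
- the arguments of the square roots have real part at least $\epsilon_0/2$;
- the arguments of $\mathrm{act}$ have imaginary part at most $1/2$ in absolute value.

Each stage is therefore holomorphic, with a polynomial Lipschitz constant, within an inverse polynomial distance of its argument. By induction over the stages, for some $\kappa=T^{-C}\le1/T$, the function $\psi$ is jointly holomorphic and polynomially bounded for $|z|\le\sqrt T$ and complex $|u-u_0|\le2\kappa$. Cauchy's estimate in $u$ gives the same conclusion for its first two derivatives when $|u-u_0|\le\kappa$. ∎

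We can now prove Theorem 4.4. Call the old characters *good* for $u_0$ if the conclusion of Lemma A.2 holds. By Fubini's theorem and Markov's inequality, after decreasing $c$, the following holds with probability at least $1-e^{-c\log^2T}$ over $u_0$. We have $\|u_0\|_\infty\le T$, and the source produces good old characters with probability at least $1-e^{-c\log^2T}$.

Fix $|u-u_0|\le\kappa$ and $F\in\mathcal F$. Since $F$ is polynomially bounded at $z=1$, the remaining old characters contribute at most $T^Ce^{-c\log^2T}$ to $|\mathbb E[yF]|$.

For good old characters, Cauchy's estimate gives $|F_j|\le T^CT^{-j/2}$. Hence $F(1)$ is within $2T^CT^{-r/2}$ of $\sum_{j<r}F_j$. This truncated sum is polynomially bounded on $\{0,1\}^m$. By Lemma A.1 it has Fourier degree at most $r$. It is thus a combination of at most $(m+1)^r$ parities with polynomially bounded coefficients. By resilience, each parity has conditional correlation at most $\beta$ with $y$. Adding the three contributions proves the theorem. ∎

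### A.3 Choice of parameters

Take $m=\lceil\log^4T\rceil$ and $r=\lfloor k/(2\log_2(m+1))\rfloor-1$. For large $C_0$ and $T$, Lemma 4.3 applies, and

$$
\frac{k}{24\log\log T}\le r=o(\log T),\qquad(m+1)^re^{-2\delta m/k}\le e^{-\log^2T}.
$$

Since $r\ge C_0/24$, the bound in Theorem 4.4 is at most $T^{-r/4}\le\eta$, where $\eta=N_\star^{-2}$. Put $\nu=\gamma/B$. The hypotheses of Theorem 4.1 give

$$
N\eta\le T^{-C_0/200},\qquad N\nu^2\le T^{-2C_0},\qquad N\le e^T.\tag{6}
$$

In the rest of Appendix A, $O(\cdot)$ hides polynomial factors. Their degrees do not depend on $C_0$, which is chosen last.

Let $\mathcal U=\{u:\|u\|_\infty\le2T,\ \mathrm{sig}(u)\le\eta\}$. Let $\mathcal U_\rho$ be the set of points whose closed $\rho$-ball lies in $\mathcal U$. We have shown that $\Pr(u_0\notin\mathcal U_\kappa)\le T^{-2}$.

Since $e^{-T}\le\sigma^2\le\nu/2$, the density of $\theta_0$ is at most $Me^{-|w|^2/\nu}$, for some $M$ with $\log M$ polynomial. The logarithm of $\mathrm{vol}(\mathcal U)$ is also at most polynomial. For $\nu\le1/(2\pi)$,

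$$
\int_{|w|>K\sqrt\nu}e^{-|w|^2/\nu}\,dw\le e^{-K^2/2}(2\pi\nu)^{(D+1)/2}\le e^{-K^2/2}.
$$

We can therefore fix a polynomial $K\ge1$ with

$$
M\,\mathrm{vol}(\mathcal U)\int_{|w|>K\sqrt\nu}e^{-|w|^2/\nu}\,dw\le e^{-2T}.\tag{7}
$$

Define

$$
\Omega=\{|w|\le K\sqrt\nu\}\times\mathcal U_{\kappa/2},\qquad\Omega^+=\{|w|\le2K\sqrt\nu\}\times\mathcal U.
$$

### A.4 One step of SGD

For a fixed batch $(x_i,y_i)_{i\le B}$, equation (2) gives the update map

$$
\Phi(\theta)=\theta+\nu\sum_i(y_i-\tanh f_i)\nabla f_i,\qquad f_i=\langle w,\psi_u(x_i)\rangle.
$$

On the convex set $\{|w|\le1,\ \|u\|_\infty\le2T\}$, which contains $\Omega$, the Jacobian satisfies $\|\Phi'-I\|_{\mathrm{op}}=O(\nu)\le1/2$. So $\Phi$ is injective there and has positive Jacobian determinant.

For $\theta\in\Omega$, write $\theta'=(w',u')=\Phi(\theta)$. Both $f_i$ and $\nabla_uf_i$ are linear in $w$, so

$$
f_i=O(\nu^{1/2}),\qquad w'-w=O(\nu),\qquad u'-u=O(\nu^{3/2}).\tag{8}
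$$

In particular, $\Phi(\Omega)\subseteq\Omega^+$.

**Lemma A.3.** *There is a function $\Psi$ of the batch and of $\theta'\in\Omega^+$ with the following properties. For each fixed $\theta'$, we have $|\Psi|\le1/2$, and the expectation of $\Psi$ over the batch is $O(\eta)$. Whenever $\theta\in\Omega$ and $\theta'=\Phi(\theta)$,*

$$
J:=\frac{e^{(|w'|^2-|w|^2)/\nu}}{\det\Phi'(\theta)}=1+\Psi+O(\nu^2).
$$

*Proof.* We express everything at the endpoint $\theta'$. Put

$$
\psi_i=\psi_{u'}(x_i),\qquad v=\sum_iy_i\psi_i,\qquad\Sigma=\sum_i\psi_i\psi_i^\top,\qquad g=\sum_iy_i\,(\Delta_u\psi)_{u'}(x_i),
$$

where $\Delta_u$ is the Laplacian in $u$.

By (8) and $\tanh f=f+O(|f|^3)$, we have $w'-w=\nu(v-\Sigma w)+O(\nu^{5/2})$. Substituting $w=w'-\nu v+O(\nu^{3/2})$ gives

$$
w'-w=\nu(v-\Sigma w'+\nu\Sigma v)+O(\nu^{5/2}).
$$

Since $|w'|^2-|w|^2=2\langle w',w'-w\rangle-|w'-w|^2$,

$$
\frac{|w'|^2-|w|^2}{\nu}=2\langle w',v\rangle-2\langle w',\Sigma w'\rangle-\nu|v|^2+4\nu\langle w',\Sigma v\rangle+O(\nu^2).
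$$

Next, $\log\det\Phi'=\mathrm{tr}(\Phi'-I)+O(\nu^2)$. The Laplacian of $f_i$ in $\theta$ is $\Delta f_i=\langle w,\Delta_u\psi_u(x_i)\rangle=O(\nu^{1/2})$, and $|\nabla f_i|^2=|\psi_i|^2+O(\nu)$. Therefore

$$
\begin{aligned}
\log\det\Phi'(\theta)&=\nu\sum_i\Big[(y_i-\tanh f_i)\Delta f_i-\frac{|\nabla f_i|^2}{\cosh^2f_i}\Big]+O(\nu^2)\\
&=\nu\langle w',g\rangle-\nu\,\mathrm{tr}\,\Sigma+O(\nu^2).
\end{aligned}
$$

It follows that $\log J=b_1+b_2+b_3+O(\nu^2)$, where

$$
b_1=2\langle w',v\rangle,\qquad b_2=\nu(\mathrm{tr}\,\Sigma-|v|^2)-2\langle w',\Sigma w'\rangle,\qquad b_3=\nu\langle w',4\Sigma v-g\rangle.
$$

On $\Omega^+$ we have $b_j=O(\nu^{j/2})$. Exponentiating gives $J=1+\Psi+O(\nu^2)$ with

$$
\Psi=b_1+\big(b_2+\tfrac12b_1^2\big)+\big(b_3+b_1b_2+\tfrac16b_1^3\big),
$$

and $|\Psi|=O(\nu^{1/2})\le1/2$.

In the middle group the diagonal terms cancel exactly:

$$
b_2+\tfrac12b_1^2=\sum_{i\ne j}y_iy_j\big(2\langle w',\psi_i\rangle\langle w',\psi_j\rangle-\nu\langle\psi_i,\psi_j\rangle\big).
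$$

The other two groups are odd polynomials in $(y_1,\dots,y_B)$. Expand $\Psi$ in coordinates. It has polynomially many monomials, and in each of them some $y_i$ occurs to an odd power. The factor depending on $x_i$ is either a product of at most three coordinates of $\psi_i$ or one second derivative, so it belongs to $\mathcal F$. The remaining factor is polynomially bounded and independent of example $i$. Since $u'\in\mathcal U$, each monomial has expectation $O(\eta)$. ∎

### A.5 Proof of Theorem 4.1

Let $\tau$ be the first time at which $\theta_t\notin\Omega$. Let $\mu_t$ be the law of $\theta_t$ restricted to the event $\tau\ge t$. We claim that $\mu_t$ has density at most

$$
M(1+\xi)^te^{-|w|^2/\nu},\qquad\xi=O(\nu^2+\eta).\tag{9}
$$

This holds at $t=0$. Assume it at time $t$, and fix the next batch, which is independent of the past. Push the restriction of $\mu_t$ to $\Omega$ forward by $\Phi$. By the change of variables formula, the resulting density at $\theta'\in\Phi(\Omega)$ is at most $M(1+\xi)^te^{-|w'|^2/\nu}J$. It vanishes elsewhere. Since $1+\Psi>0$, Lemma A.3 bounds it on all of $\Omega^+$ by

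$$
M(1+\xi)^te^{-|w'|^2/\nu}\big(1+\Psi+T^C\nu^2\big).
$$

Averaging over the batch with $\theta'$ fixed proves (9) at time $t+1$.

By (6), $(1+\xi)^N\le e$. On the event $u_0\in\mathcal U_\kappa$, the exit point has $u_\tau\in\mathcal U$. So (7) and (9) give

$$
\Pr\big(u_0\in\mathcal U_\kappa,\ \tau\le N,\ |w_\tau|>K\sqrt\nu\big)\le(N+1)e^{1-2T}\le T^{-2}.
$$

If $u_0\in\mathcal U_\kappa$, the only other way to exit is to have $|u_\tau-u_0|>\kappa/2$. For $t<\tau$, the increment $u_{t+1}-u_t$ is $O(\nu^{3/2})$. Its conditional mean is

$$
\nu B\big(\mathbb E[y\nabla_uf]-\mathbb E[\tanh f\,\nabla_uf]\big)=O(\eta+\nu^2).
$$

Here the first term is controlled by $\mathrm{sig}(u_t)\le\eta$, and both factors in the second are $O(\nu^{1/2})$. Split the stopped sum of increments into its conditional means and a martingale. Orthogonality of martingale increments gives

$$
\mathbb E|u_{\tau\wedge N}-u_0|=O\big(N\eta+N\nu^2+\sqrt{N\nu^3}\big).
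$$

By (6), this is at most $\kappa T^{-2}/2$ when $C_0$ is large. By Markov's inequality, the second kind of exit has probability at most $T^{-2}$.

Thus $\tau>N$ with probability at least $1-3T^{-2}\ge1-1/T$. On this event, every iterate satisfies $\mathcal L(\theta_t)\ge\log2-K\sqrt\nu\ge\log2-1/T$. ∎

## B Analysis of standard BPE: Proof of Theorem 5.1

**Lemma B.1.** *With probability at least $1-e^{-d}$, the learnt encoder satisfies $\mathbb E|\mathsf{enc}(X_{1:T})|\le5T/\ell$ on a fresh string.*

*Proof.* Suppose that the training data currently consist of at least $n+3nT/\ell$ tokens. Then there are at least $3nT/\ell$ adjacent pairs. Their lengths in characters sum to at most $2nT$, so at least $nT/\ell$ of them have length at most $\ell$.

There are at most $\ell|\mathcal A|^{\ell+1}$ ordered pairs of nonempty strings with total length at most $\ell$. A most frequent pair therefore occurs at least $nT/(\ell^2|\mathcal A|^{\ell+1})$ times. At least half of its occurrences are replaced, so the round removes at least $nT/d$ tokens. This cannot happen in all $d$ rounds. Hence the final token count is at most $n+3nT/\ell\le4nT/\ell$.

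There are at most $(d+|\mathcal A|)^{2d+1}$ lists of at most $d$ rules. For each list, $|\mathsf{enc}(X_{1:T})|/T$ lies in $[0,1]$. By Hoeffding's inequality, the probability that its mean exceeds its training average by more than $1/\ell$, for some list, is at most

$$
(d+|\mathcal A|)^{2d+1}e^{-2n/\ell^2}\le e^{-d}.
$$

∎

Fix an encoder satisfying Lemma B.1. Let $P$ be the transition kernel, defined arbitrarily on contexts of probability zero. For a nonempty string $\mathbf t$, put

$$
Q_0(\mathbf t)=\frac{|\mathcal A|^{-\min(k,|\mathbf t|)}}{|\mathbf t|(|\mathbf t|+1)}\prod_{j=k+1}^{|\mathbf t|}P(\mathbf t_j\mid\mathbf t_{j-k:j-1}).
$$

This sums to one over all nonempty strings. So $Q_1=Q_0/2+1/(2V)$ sums to at most one over the dictionary.

Let $U^\star$ have last column $(\log Q_1(\mathbf t))_{\mathbf t}$ and zeros elsewhere. Then $|U^\star|^2\le V\log^2(2V)$. The model $(U^\star,u)$ does not depend on $u$, and it gives each token probability at least $Q_0(\mathbf t)/2$. Denote its loss by $\mathcal L^\star$.

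Suppose the second half of a test string is encoded as $\mathbf t_1,\dots,\mathbf t_q$. The total log loss of this model on these tokens is at most

$$
\sum_{j=T+1}^{2T}\log\frac1{P(X_j\mid X_{j-k:j-1})}+q(k\log|\mathcal A|+\log2)+2\sum_{i=1}^q\log(1+|\mathbf t_i|).
$$

By concavity, $\log(1+s)\le\log(1+\ell)+s/\ell$. Taking expectations and using $\mathbb Eq\le5T/\ell$ gives

$$
\mathcal L^\star\le H_\infty+\frac{5k\log|\mathcal A|+10\log(1+\ell)+6}{\ell}.\tag{10}
$$

For every $u$, the loss of an example is convex in $U$. Its gradient in $U$ has squared norm at most $2|\phi_u|^2\le4$. Whatever the hidden weights do, each SGD step therefore satisfies

$$
\mathbb E|U_{t+1}-U^\star|^2\le\mathbb E|U_t-U^\star|^2-2\gamma\big(\mathbb E\mathcal L(\theta_t)-\mathcal L^\star\big)+4\gamma^2.
$$

Sum over $t<N$, use $\mathbb E|U_0-U^\star|^2=|U^\star|^2+\sigma^2V(D+1)$, and apply (10). ∎

## C Additional theoretical results: Proofs

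### C.1 Proof of Proposition 6.1

Work on the event $u_0\in\mathcal U_\kappa$ from Appendix A.3, and put $\eta'=\sqrt{D+1}\,\eta$. On the ball of radius $\kappa$ around $\theta_0$, we have $|w|\le1$, so (2) gives $\mathcal L\ge\log2-\eta'$. The gradient and Hessian of $\mathcal L$ are polynomial there. Let $G_t=\mathcal L(\theta_t)-\log2+\eta'$.

Suppose $\theta_0,\dots,\theta_{j-1}$ lie within $\kappa/2$ of $\theta_0$, where $j\le N_\star$. For large $C_0$, the point $\theta_j$ lies within $\kappa$ of $\theta_0$, so $G_0,\dots,G_j\ge0$. For $t<j$, the descent inequality for smooth functions gives

$$
|\theta_{t+1}-\theta_t|^2\le2\gamma(G_t-G_{t+1}).
$$

Convexity in $w$ and $\mathcal L(0,u)=\log2$ imply $\langle w,\nabla_w\mathcal L\rangle\ge\mathcal L-\log2$. Combining the two inequalities,

$$
|w_{t+1}|^2\le|w_t|^2-2\gamma G_{t+1}+2\gamma\eta'.
$$

Hence $2\gamma\sum_{t=1}^jG_t\le|w_0|^2+2\gamma j\eta'$. Also $G_0\le2|w_0|+\eta'$. Summation by parts now gives

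$$
\sum_{t<j}(t+1)|\theta_{t+1}-\theta_t|^2\le2\gamma\sum_{t<j}G_t\le5|w_0|+4N_\star\eta'.
$$

By the Cauchy–Schwarz inequality, for large $C_0$,

$$
|\theta_j-\theta_0|^2\le(1+\log N_\star)\big(5|w_0|+4N_\star\eta'\big)\le\kappa^2/4.
$$

This closes the induction. Thus $|w_t|\le|w_0|+\kappa/2\le1/T$ for all $t\le N_\star$. ∎

### C.2 Proof of Proposition 6.2

Let $\mathbf e_i$ denote the coordinate vectors. Call position $T+1-i$ a *tap* if $i\ge1$ and $a_i=1$. Set $E_x=(-1)^x\mathbf e_1$. Set $p_s=\mathbf e_3+\mathbf e_2$ at taps and $p_s=\mathbf e_3-\mathbf e_2$ elsewhere. All initial states then have the same norm.

Use one head of the first layer, and set the other heads and layers to zero. The query reads coordinate $3$, the key reads coordinate $2$, and the head copies coordinate $1$ into coordinate $4$. As the scale of the scores grows, attention becomes uniform on the taps.

In this limit, the last state takes at most $2(k+1)\le4D$ values and determines the product $\chi\in\{\pm1\}$ of the signs at the taps. Each value has third coordinate $1$, so the normalized values $g_1,\dots,g_q$ are pairwise non-collinear.

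The vectors $(\mathrm{act}\langle v,g_j\rangle)_{j\le q}$, for $v\in\mathbb R^D$, span $\mathbb R^q$. Otherwise some nonzero $(c_j)$ would be orthogonal to all of them. Since the activation has infinitely many nonzero Taylor coefficients, this would give $\sum_jc_jg_j^{\otimes i}=0$ for arbitrarily large $i$. But these tensors are linearly independent for $i\ge q-1$.

The feed-forward block can therefore add $s\chi\mathbf e_5$, for any $s>0$. As $s\to\infty$, the fifth coordinate of $\phi_u$ tends to $\chi$. Choose $w$ so that $f$ tends to $\frac12\chi\log\frac{1-\delta}\delta$, which gives the true conditional law. Taking first $s$ and then the scale of the scores large, the loss approaches $H_{\mathrm{Ber}}(\delta)$. ∎

### C.3 Proof of Proposition 6.3

Remove tokens longer than $T$ and renormalize, which does not increase the loss. Concatenating independent tokens from the unigram model defines a hidden Markov process. Its state is a token and an offset, so it has at most $VT$ states. The probability that this process begins with a given string is at least the unigram probability of the encoding of that string.

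Let $\bar Q$ be the law of the next $\ell$ characters from a uniformly chosen state. From any state, a block has probability at most $VT$ times its probability under $\bar Q$. Splitting a test string into blocks gives

$$
T(\log2-\varepsilon)\ge\lfloor T/\ell\rfloor\big(H(X_{1:\ell})-\log(VT)\big).
$$

Since $\lfloor T/\ell\rfloor\ge(1-\varepsilon/4)T/\ell$ and $\log(VT)\le\varepsilon\ell/4$, we obtain $H(X_{1:\ell})\le\ell(\log2-\varepsilon/2)$.

The KL divergence of $X_{1:\ell}$ from the uniform law is thus at least $\varepsilon\ell/2\ge1$, and so is its $\chi^2$ divergence. By Parseval's identity, the latter is the sum of the squared biases of the nonempty parities. One of these fewer than $2^\ell$ terms is at least $2^{-\ell}$. ∎
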